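# SHARP LOWER BOUNDS FOR HIGH-DIMENSIONAL NONLINEAR LEAST SQUARES ITERATIONS IN $L_p$ NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pereyra's theorems bound the error after $\nu$ Gauss-Newton steps by $k^\nu r$, and his program checks their hypotheses in the maximum norm. The proofs do not use the fact that the function whose zero is sought is a gradient, although in the Euclidean norm this permits acceleration. We ask what it permits in the other $L_p$ norms.

If $p\ne2$ and the number $n$ of parameters is unrestricted, no method has a better worst case than the simplified Gauss-Newton iteration, even with randomization and derivatives of all orders. For the full iteration we improve the rate to $k/2$. In the maximum norm, with $n$ unrestricted, the improved estimate is exactly optimal among methods using residuals and Jacobians.

For given $n$, $k\ge\frac12$ and $L\ge2$, the number of steps needed to divide the error by $e^{L}$ is of the order
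$$\min\Big\{\frac{L}{1-k},\ \sqrt{\frac{L\,(L+|\frac12-\frac1p|\ln n)}{1-k}}\Big\}.$$
Here a step may contain $8(L+\ln n)$ simultaneous evaluations, and $n$ must exceed a fixed polynomial in $L$ and $1/(1-k)$.

## 1. Introduction.

An error estimate whose hypotheses can be verified by a computer also prescribes how many iterations must follow. It is natural to ask whether another iteration could guarantee the same accuracy sooner, on the strength of the same hypotheses. We study this question for the estimates of Pereyra [16].

Let $f:E^n\to E^m$ be twice continuously differentiable. We write $|\cdot|$ for the Euclidean norm and put
$$\Phi=\tfrac12|f|^2,\qquad \varphi=f'^Tf,\qquad N=f'^Tf',\qquad H=\varphi'-N .$$
A zero $x^*$ of $\varphi$ is sought near a given point $x_0$. Errors are measured in a norm $\|\cdot\|$, matrices carry the induced norm, and $S(x_0,\rho)$ is the closed ball. We assume that $T=N(x_0)$ is nonsingular, and set $\lambda=\|T^{-1}\|$ and $\eta=\|\varphi(x_0)\|>0$.

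Let $0<k<1$ and $\delta=1-k$. We say that the problem belongs to the class $\mathcal A(k)$ if
$$\lambda\|\varphi'(x)-T\|\le k\quad\text{on } S(x_0,r),\qquad r=\lambda\eta/\delta. \tag{1.1}$$
This follows from the hypotheses of [16, Theorem 2.1], a theorem going back to Bartle [2], when they are imposed on the simplified Gauss-Newton iteration
$$x_{\nu+1}=G(x_\nu),\qquad G(x)=x-T^{-1}\varphi(x). \tag{1.2}$$
Our examples in $\mathcal A(k)$ will satisfy those hypotheses as well. By (1.1), $G$ is a $k$-contraction of $S(x_0,r)$ into itself, so that
$$\|x_\nu-x^*\|\le k^\nu\|x_0-x^*\|\le k^\nu r. \tag{1.3}$$

We compare (1.2) with all competitors of the following kind:

> A *method with $\nu\ge1$ steps and width $q$* is given $x_0$, the norm, and the constants in the hypotheses. At each step it selects at most $q$ points and receives the values there of $f$ and of all its existing derivatives. The selection may depend on earlier answers and on random choices. After $\nu$ steps it returns a point $\hat x$. The method is *of first order* if it uses only $f$ and $f'$.

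Arithmetic is not counted. Gauss-Newton, Newton, quasi-Newton and momentum iterations are all included.

Let $D\ge1$ be such that $c|x|\le\|x\|\le Dc|x|$ for some $c>0$. For the $L_p$ norm we take $D=n^{|1/2-1/p|}$. Given $L\ge2$, put
$$P=L+\ln D,\qquad W=\min\big\{L/\delta,\ \sqrt{LP/\delta}\,\big\}. \tag{1.4}$$
We obtain three results.

(a) For $p\neq2$ and unrestricted $n$, no method improves the first bound in (1.3) on $\mathcal A(k)$, even by a constant factor. For $p=\infty$, the norm of Pereyra's program, the same is true of the bound $k^\nu r$ (Theorem 4.1).

(b) In any norm, a first order method of width at most $8P$ divides the error by $e^L$ within $160W$ steps (Theorem 2.2). In every $L_p$ norm, any method of width $q$ needs $W/20$ steps, provided $k\ge\frac12$ and $n\ge C_0(L+\ln q)^4\delta^{-14}$ with an absolute constant $C_0$ (Theorem 4.2).

(c) The estimate of [16, Theorem 4.3] for the full Gauss-Newton iteration can be multiplied by $2^{-\nu}(1-k)/(2-k)$. In the maximum norm, with $n$ unrestricted, no first order method allows a smaller factor (Theorem 5.1).

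Later analyses of the Gauss-Newton method, such as Häussler [11] and Ferreira, Gonçalves and Oliveira [8], concern that particular iteration. For general contractions, Jang and Ryu [12] have shown that no deterministic method using derivatives of finite order improves on successive substitution. This does not settle our question, because $\varphi'$ is symmetric. For $p=2$ symmetry reduces the number of steps to the order $L/\sqrt\delta$, and this is optimal (see Nemirovsky and Yudin [14], Nesterov [15], and Drori and Taylor [7]).

In the maximum norm, Goyal and Grand-Clément [9] obtain an accelerated asymptotic rate for linear equations arising from reversible Markov chains. They also give a lower bound, without reversibility, for a restricted family of iterations. The non-Euclidean lower bounds of Guzmán and Nemirovski [10] and Diakonikolas and Guzmán [6] measure the gradient in the dual norm, which is a different hypothesis from (1.1). Some lower restriction on $n$ is necessary in (b), since maximum norm contractions can be solved with a number of evaluations polynomial in $n$, $L$ and $\ln(1/\delta)$ (Chen, Li and Yannakakis [5]).

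When $\varphi$ is affine, an upper bound of order $W$ follows from the Chebyshev approximation of powers (Carne [4]; see Sachdeva and Vishnoi [17]). That argument does not apply to nonlinear $\varphi$. There the best bound known to us is $O(\min\{L/\delta,\,P/\sqrt\delta\})$, from (1.2) and from Nesterov's method with a change of norm. For example, with $p=\infty$, fixed $L$ and $\ln n=\delta^{-1/2}$, this is of order $\delta^{-1}$, while (b) gives the exact order $\delta^{-3/4}$. Affine examples cannot give our lower bounds either, since one Newton step solves them.

Section 2 contains the new iteration. The examples are constructed in Section 3 and applied in Sections 4 and 5.

## 2. An accelerated iteration.

We use the following form of Nesterov's method, in which no evaluation leaves the feasible set (Auslender and Teboulle [1]; see also Tseng [18]).

**Lemma 2.1.** Let $U$ be convex, with $\beta$-Lipschitz gradient, on a compact convex subset $Q$ of a Euclidean space, and let $y^*$ minimize $U$ on $Q$. Starting from $y^0\in Q$, and using $i$ evaluations of $\nabla U$ at points of $Q$, the accelerated projected gradient method produces $y^i\in Q$ with
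$$U(y^i)-U(y^*)\le 2\beta\,|y^0-y^*|^2/i^2 .$$

We shall apply this lemma to a whole discretized path leading towards $x^*$. The functional is a discrete version of the weighted energy-dissipation functional for gradient flows (Mielke and Stefanelli [13]). Its exponential weights make it better conditioned than $\Phi$. A maximum principle, valid in any norm, controls the end point of the path.

**Theorem 2.2.** For any norm, $0<k<1$ and $L\ge2$, there is a deterministic first order method, with at most $160W$ steps and width at most $8P$, such that
$$\|\hat x-x^*\|\le e^{-L}\|x_0-x^*\| \tag{2.1}$$
for every problem in $\mathcal A(k)$. All its evaluations lie in $S=S(x_0,r)$.

**Proof:** Put $\sigma=\delta P/L$. If $\sigma>1$ then $W=L/\delta$, and $\lceil L/\delta\rceil$ steps of (1.2) suffice. Suppose then that $\sigma\le1$, so that $W=P/\sqrt\sigma$.

The Euclidean norm of a symmetric matrix does not exceed any induced norm. Hence $T^{-1}$ and $\varphi'(x)-T$ have Euclidean norms at most $\lambda$ and $k/\lambda$. With $|v|_*^2=\lambda v^TTv$ it follows that, for $x,x'\in S$,
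$$|v|\le|v|_*,\qquad |G(x)-G(x')|_*\le k|x-x'|,\qquad \delta|v|_*^2\le\lambda v^T\varphi'(x)v\le2|v|_*^2. \tag{2.2}$$
In particular $G$ is a $k$-contraction for $|\cdot|_*$ too.

The first step determines $T$, $S$ and $y_0=G(x_0)$. Let $K=\lceil7P\rceil\le 8P$, and consider the equations
$$(1+5\sigma)y_j=G(y_j)+4\sigma y_{j-1}+\sigma y_{j+1}\quad(j=1,\dots,K),\qquad y_{K+1}=y_K. \tag{2.3}$$
After division by $1+5\sigma$, the right sides define a contraction of $S^K$ into itself in the norm $\max_j\|y_j\|$. So (2.3) has a solution $y^*\in S^K$.

Put $y_0^*=y_0$, and let $e_j$ be the distance from $y_j^*$ to $x^*$ in either of the norms $\|\cdot\|$, $|\cdot|_*$. Then
$$(\delta+5\sigma)e_j\le4\sigma e_{j-1}+\sigma e_{j+1}.$$
If $e_{j+1}\le e_j$, this gives $(\delta+4\sigma)e_j\le4\sigma e_{j-1}$, and in particular $e_j\le e_{j-1}$. Since $e_{K+1}=e_K$, backward induction yields
$$e_j\le\Big(1+\frac{L}{4P}\Big)^{-j}e_0. \tag{2.4}$$
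As $\ln(1+t)\ge4t/5$ for $0\le t\le\frac14$, and $L\geq2$, we obtain
$$\|y_K^*-x^*\|\le e^{-7L/5}\|x_0-x^*\|\le\tfrac12e^{-L}\|x_0-x^*\|. \tag{2.5}$$

To compute $y^*$, give $(E^n)^K$ the Euclidean structure $[v]^2=\sum_{j=1}^K4^{-j}|v_j|_*^2$, and put
$$U(y)=\sum_{j=1}^K4^{-j}\big(\lambda\Phi(y_j)+2\sigma|y_j-y_{j-1}|_*^2\big).$$
In this structure the $j$-th component of $\nabla U$ is
$$y_j-G(y_j)+4\sigma(y_j-y_{j-1})+\sigma(y_j-y_{j+1}).$$
Thus $\nabla U(y^*)=0$, and an evaluation of $\nabla U$ is one step of width $K$.

The shifted vector $\tilde v=(0,v_1,\dots,v_{K-1})$ satisfies $[\tilde v]\le\frac12[v]$. The second derivative of $U$ in the direction $v$ is
$$\sum_j4^{-j}\lambda v_j^T\varphi'(y_j)v_j+4\sigma[v-\tilde v]^2 .$$
By (2.2), on $S^K$ it lies between $\sigma[v]^2$ and $(2+9\sigma)[v]^2\le11[v]^2$. Lemma 2.1 therefore gives
$$[y^i-y^*]^2\le\frac{44}{\sigma i^2}\,[y^0-y^*]^2 .$$
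A run of $\lceil14/\sqrt\sigma\rceil\le15/\sqrt\sigma$ steps thus halves the distance to $y^*$.

Start from $y^0=(y_0,\dots,y_0)$. By (2.4) and (2.2),
$$[y^0-y^*]\le2|y_0-x^*|_*\le2|x_0-x^*|.$$
Make $R=K+2+\lceil P/\ln2\rceil$ successive runs, and return the last component $\hat x$ of the result. Then $|\hat x-y_K^*|\le2^{K+1-R}|x_0-x^*|$, whence
$$\|\hat x-y_K^*\|\le\tfrac12De^{-P}\|x_0-x^*\|=\tfrac12e^{-L}\|x_0-x^*\|.$$
With (2.5) this proves (2.1). Finally $R\le10.5P$, so the number of steps is at most $1+158P/\sqrt\sigma\le160W$. ∎

## 3. A family of examples.

From now on $\|\cdot\|$ is the $L_p$ norm, $1\le p\le\infty$, unless otherwise stated.

We start from the tridiagonal quadratic of [14], [15], and replace each unknown by a block of unknowns. The block sizes vary geometrically, like the levels of a tree. For $p\ne2$ this lets a symmetric matrix act almost as a one-sided shift.

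Random signs conceal each block until the preceding one has been found. Concealment by flat regions, and compression of large arguments, are ideas from Woodworth and Srebro [19] and Carmon, Duchi, Hinder and Sidford [3]. Here they must be introduced with almost no increase in the $L_p$ norm of the second derivative, which is the purpose of the next lemma.

For $\alpha>0$ fix a nondecreasing $C^\infty$ function $\Theta_\alpha$ with $|\Theta_\alpha'|,|\Theta_\alpha''|\le\alpha$, equal to $1$ on $[0,\infty)$ and to $0$ on some half-line $(-\infty,-\Lambda(\alpha)]$.

**Lemma 3.1.** Let $0<\alpha\le\frac14$, $0<\tau\le\frac1{10}$ and $\tau_0=e^{-\Lambda(\alpha)}\tau$. There is a $C^\infty$ function $g(u,v)$ such that

(i) $g=0$ when $|u|,|v|\le\tau_0/2$, and $g=uv$ near $(1,1)$;

(ii) everywhere $|g_u|,|g_v|\le2/\tau_0$, $\ |g_{uu}|,|g_{vv}|\le\frac32\alpha$, and $-2\alpha\le g_{uv}\le1+2\alpha$;

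(iii) if $u$ or $v$ lies in $[\tau,1]$, then $|g_{uu}|,|g_{vv}|\le\tau$ and $|g_{uv}|\le1+\tau$.

**Proof:** Put $\varrho=(u^2+v^2)^{1/2}$, $\omega(t)=\Theta_\alpha(\ln\frac1\tau-|t|)$ and $g=uv\,\omega(\ln\varrho)$. Then $g=uv$ for $\tau\le\varrho\le1/\tau$, and $g=0$ unless $\tau_0<\varrho<1/\tau_0$. This gives (i). With $X=u/\varrho$ and $Y=v/\varrho$,
$$g_u=v(\omega+X^2\omega'),\qquad g_{uu}=XY\big((1+2Y^2)\omega'+X^2\omega''\big),$$
$$g_{uv}=\omega+\omega'+X^2Y^2(\omega''-2\omega'),$$
and symmetrically for $g_v$, $g_{vv}$. Hence
$$|g_{uu}|,|g_{vv}|\le3\alpha|XY|,\qquad |g_{uv}-\omega-\omega'|\le3\alpha X^2Y^2,$$
and (ii) follows from $|XY|\le\frac12$. In case (iii) we have $\varrho\ge\tau$, so only $\varrho>1/\tau$ needs attention. There $|XY|\le\tau$, and $-\alpha\le\omega+\omega'\le1$ because $\omega'\le0$. ∎

We need two more $C^\infty$ functions. The first, $w$, vanishes on $(-\infty,\tau]$. Its second derivative is supported in $[\tau,1]$, has integral $1$, and satisfies $0\le w''\le1+2\tau$. Thus $0\le w'\le1$ and $w'(1)=1$. The second, $\chi$, satisfies
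$$\chi(t)=t\ \text{ for }|t|\le M,\qquad |\chi|\le2M,\qquad0\le\chi'\le1,\qquad|\chi''|\le2/M,$$
where $M=6/(\tau\tau_0)$.

*The parameters.* Given $k$, choose $0<\tau\le\frac1{10}$ and $a$ with $0<a<\kappa:=k-5\tau$, and put $\alpha=a/4$. Choose also an integer $J\ge1$ and numbers $\ell\ge0$, $n_*\ge1/\tau$. Put $\mu=|\frac12-\frac1p|\ell$, and define $b,\xi,\zeta>0$ by
$$a+2b\cosh\mu=\kappa,\qquad a+2b\cosh(\mu+\xi)=1,\qquad\zeta=e^{-\mu-\xi}. \tag{3.1}$$
Then $a+b\zeta+b/\zeta=1$, and
$$\cosh\xi+\tanh\mu\,\sinh\xi=\frac{1-a}{\kappa-a}. \tag{3.2}$$

For $0\le j\le J$ let
$$n_j=\lceil n_*e^{\ell j}\rceil\quad(p\le2),\qquad n_j=\lceil n_*e^{\ell(J-j)}\rceil\quad(p>2).$$
The numbers $d_j=n_j^{1/p-1/2}$ then satisfy, for some $d>0$,
$$de^{\mu j}\le d_j\le(1+\tau)de^{\mu j}. \tag{3.3}$$
Put $a_j=a$ for $0<j<J$, and $a_J=a+b\zeta$. Put $a_0=a$ if $p<\infty$, and $a_0=a+be^\mu$ if $p=\infty$.

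*The problem.* Let $n\ge\sum n_j$. Fix disjoint sets of indices $V_0,\dots,V_J$ of sizes $n_j$, and attach a sign $s_i=\pm1$ to each of their elements. With $t_j=\zeta^j/\sqrt{n_j}$ define
$$u_j(x)=\frac1{n_j}\sum_{i\in V_j}s_i\,\chi(x_i/t_j),$$
$$h(u)=\sum_{j=0}^Ja_j\zeta^{2j}w(u_j)+b\sum_{j=0}^{J-1}\zeta^{2j+1}g(u_j,u_{j+1}), \tag{3.4}$$
and $\Psi(x)=h(u(x))$. Let $z_i=(1-a_0-b\zeta)t_0s_i$ on $V_0$, and $z_i=0$ elsewhere. Our problem is
$$f(x)=\Big(x-z,\ \sqrt{Z^2-2\Psi(x)}\Big)\in E^{n+1},\qquad x_0=0. \tag{3.5}$$
Here $Z^2$ is any constant exceeding twice the sum of the maximum moduli of the terms of (3.4) on the cube $|u_j|\le2M$. So $f$ is $C^\infty$ on $E^n$.

**Lemma 3.2.** For every choice of signs, $N(0)=\varphi'(0)=I$ and $\|\varphi'(x)-I\|\le k$ on $E^n$. Hence (3.5) belongs to $\mathcal A(k)$. Its solution is $x_i^*=t_js_i$ for $i\in V_j$, with all other components zero. If $p=\infty$, then
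$$\eta\le(\delta+5\tau+e^{-\mu})\|x^*\|. \tag{3.6}$$

**Proof:** We have $\varphi(x)=x-z-\nabla\Psi(x)$, and $\Psi$ vanishes near $0$. So $N(0)=\varphi'(0)=I$, and we must show that $\|\Psi''\|\le k$.

Let subscripts on $h$ denote partial derivatives. Then $\Psi''=\Gamma+\Delta$, where $\Delta$ is diagonal and, for $i\in V_j$, $i'\in V_l$,
$$\Gamma_{ii'}=\frac{h_{jl}\,s_is_{i'}\,\chi'(x_i/t_j)\,\chi'(x_{i'}/t_l)}{\zeta^{j+l}\sqrt{n_jn_l}},\qquad\Delta_{ii}=\frac{h_j\,s_i\,\chi''(x_i/t_j)}{\zeta^{2j}}. \tag{3.7}$$
Since $a_j\le1$ and $b\zeta+b/\zeta\le1$, we have $|h_j|\le3\zeta^{2j}/\tau_0$. Therefore $\|\Delta\|\le\tau$.

The block $(j,l)$ of $\Gamma$ has rank at most one, and by Hölder's inequality its norm is at most
$$C_{jl}=|h_{jl}|\,\zeta^{-j-l}\,d_j/d_l .$$
Thus $\|\Gamma\|$ is at most the $L_p$ norm of the tridiagonal matrix $C$. By Schur's test this is at most the largest row or column sum of $C$. For $p=\infty$ only rows matter. By (3.3),
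$$C_{jj}\le a_jw''(u_j)+b\zeta\,|g_{uu}(u_j,u_{j+1})|+b\zeta^{-1}|g_{vv}(u_{j-1},u_j)|,$$
$$C_{j,j+1}\le(1+\tau)be^{-\mu}|g_{uv}(u_j,u_{j+1})|,\qquad C_{j+1,j}\le(1+\tau)be^{\mu}|g_{uv}(u_j,u_{j+1})|,$$
where terms with an index outside $0,\dots,J$ are omitted.

Consider row $j$ or, if $p<\infty$, column $j$. Let $\beta_j$ be the sum of the weights $be^{\pm\mu}$ occurring in it. By (3.1), the inequality $\zeta\le e^{-\mu}$ and the choice of $a_j$, we have $a_j+\beta_j\le\kappa$. Every derivative of $g$ in this row or column has $u_j$ as one of its arguments.

If $u_j\in[\tau,1]$, Lemma 3.1 (iii) bounds the sum by
$$(1+2\tau)a_j+\tau+(1+\tau)^2\beta_j\le\kappa+4\tau.$$
Otherwise $w''(u_j)=0$, and Lemma 3.1 (ii) bounds it by
$$\tfrac32\alpha+(1+\tau)(1+2\alpha)(\kappa-a)\le\kappa-a+\tfrac72\alpha+2\tau\le\kappa+2\tau.$$
Hence $\|\Psi''\|\le\kappa+5\tau=k$.

At the stated point $x^*$ all $u_j$ equal $1$. There $h_j=\zeta^{2j}$ for $j\ge1$, and $h_0=a_0+b\zeta$. Since $\partial_i\Psi(x^*)=h_j\zeta^{-2j}t_js_i$ for $i\in V_j$, we get $\varphi(x^*)=0$. Finally, for $p=\infty$,
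$$\eta=\big(1-\kappa+b(e^{-\mu}-\zeta)\big)t_0 ,$$
which gives (3.6). ∎

**Lemma 3.3.** Let the signs be independent and uniformly distributed, and apply to (3.5) a method with $\nu<J$ steps and width $q$. Then
$$\|\hat x-x^*\|\ge(1-2\tau)(1-\nu/J)\,e^{-\xi\nu}\,\|x^*\|, \tag{3.8}$$
except with probability at most
$$2(q\nu+1)(J+1)\exp(-c_a n_*\tau^6). \tag{3.9}$$
The constant $c_a>0$ depends only on $a$.

**Proof:** If a point $x$ is independent of the signs in $V_j$, Hoeffding's inequality gives
$$\Pr\{|u_j(x)|\ge\tau_0/2\}\le2\exp\Big(-\frac{n_j\tau_0^2}{32M^2}\Big)\le2\exp(-c_an_*\tau^6), \tag{3.10}$$
with $c_a=e^{-4\Lambda(a/4)}/1152$.

Let $f^{(l)}$ be obtained from (3.5) by deleting the terms with $j\ge l$ from both sums in (3.4). It depends only on the signs in $V_0,\dots,V_l$. If $|u_j(x)|<\tau_0/2$ for all $j\ge l$, then $f=f^{(l)}$ in a neighbourhood of $x$.

Consider a fictitious run, with the same random choices, in which step $l+1$ is answered from $f^{(l)}$, for $l=0,\dots,\nu-1$. The constants given to the method do not depend on the signs. So in this run the points of step $l+1$ are independent of the signs in $V_l,\dots,V_J$, and the output is independent of those in $V_\nu,\dots,V_J$.

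By (3.10), outside an event of probability at most (3.9), the following holds. Every point of step $l+1$ has $|u_j|<\tau_0/2$ for $j\ge l$, and the output has $|u_j|<\tau_0/2$ for $j\ge\nu$. All the fictitious answers are then correct for $f$. By induction on the steps, the true run coincides with the fictitious one.

Let $A_j=n_j^{1/p}t_j=d_j\zeta^j$, the norm of the part of $x^*$ in $V_j$. Since $|\chi'|\le1$, Hölder's inequality gives, for $j\ge\nu$,
$$1-\tau\le|u_j(x^*)-u_j(\hat x)|\le\|(x^*-\hat x)|_{V_j}\|/A_j .$$
By (3.3), $A_j$ lies between $de^{-\xi j}$ and $(1+\tau)de^{-\xi j}$. Therefore
$$\frac{\|\hat x-x^*\|}{\|x^*\|}\ge\frac{1-\tau}{1+\tau}\;e^{-\xi\nu}\;\frac{\|(e^{-\xi j})_{0\le j\le J-\nu}\|}{\|(e^{-\xi j})_{0\le j\le J}\|}.$$
The sequence $e^{-\xi j}$ decreases, so the last quotient is at least $(J-\nu+1)/(J+1)\ge1-\nu/J$. ∎

## 4. Lower bounds for arbitrary methods.

Two choices of the parameters now give the lower bounds. In the first the dimension is free.

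**Theorem 4.1.** Let $p\ne2$, $0<k<1$, $0<\varepsilon<1$, and let $\nu,q\ge1$ be given. If $n$ is large enough, then for every method with $\nu$ steps and width $q$ there is a $C^\infty$ problem in $\mathcal A(k)$, with $m=n+1$, on which
$$\|\hat x-x^*\|\ge(1-\varepsilon)\,k^\nu\,\|x_0-x^*\|$$
with probability at least $1-\varepsilon$. If $p=\infty$, then $\|x_0-x^*\|$ may be replaced by $r$.

**Proof:** Since $p\ne2$, we can make $\mu$ as large as we please by increasing $\ell$. Let $a,\tau\to0$ and $\mu,J\to\infty$. By (3.2), $e^{-\xi}\to k$, so the coefficient of $\|x^*\|$ in (3.8) tends to $k^\nu$. For $p=\infty$, (3.6) and (1.3) show in addition that $\|x^*\|/r\to1$.

Fix $a,\tau,\ell,J$ so that the total loss is at most a factor $1-\varepsilon$. Then take $n_*$ so large that (3.9) is at most $\varepsilon$. Averaging over the signs, we find a fixed choice of them with the required property. ∎

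In the second choice the dimension is prescribed, and it limits $\mu$.

**Theorem 4.2.** There is an absolute constant $C_0$ with the following property. Let $1\le p\le\infty$, $\frac12\le k<1$, $L\ge2$, $q\geq 1$, and
$$n\ge C_0\,(L+\ln q)^4\,\delta^{-14}. \tag{4.1}$$
Suppose that a method with $\nu$ steps and width $q$ achieves (2.1), with probability at least $\frac12$, on every $C^\infty$ problem of $\mathcal A(k)$ with $n$ parameters and $m=n+1$. Then $\nu\ge W/20$.

Consequently, if also $q\ge8P$, the least number of steps that guarantees (2.1) on $\mathcal A(k)$ lies between $W/20$ and $160W$.

**Proof:** We may suppose that $\nu<L/(20\delta)$. Take
$$a=\frac15,\qquad\tau=\frac{\delta}{50},\qquad J=2\nu,\qquad n_*=\sqrt n,\qquad\ell=\frac{\ln n}{8\nu}.$$
Then $\mu=\ln D/(8\nu)$, $1-\kappa=1.1\,\delta$ and $\kappa-a\ge\frac14$. For large $C_0$, condition (4.1) gives $n_*\ge1/\tau$ and $\sum n_j\le6\nu n^{3/4}\le n$. It also bounds (3.9) by
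$$12q\nu^2\exp\big(-c\sqrt{C_0}\,(L+\ln q)^2/\delta\big)<\tfrac12,$$
where $c>0$ is absolute.

Thus (2.1) and (3.8) hold together with positive probability. Since $(1-2\tau)(1-\nu/J)>1/e$, this implies $\xi\nu\ge L-1\ge L/2$. On the other hand, (3.2) gives
$$\tfrac12\xi^2+\xi\tanh\mu\le5\delta.$$
The first term yields
$$L^2\le40\,\delta\nu^2. \tag{4.2}$$
If $D>1$, the second term and $\coth\mu\le1+1/\mu$ yield
$$\frac L2\le5\delta\nu+\frac{40\,\delta\nu^2}{\ln D}.$$
As $5\delta\nu<L/4$, we obtain
$$L\ln D\le160\,\delta\nu^2, \tag{4.3}$$
which is also true for $D=1$. Adding (4.2) and (4.3) gives $LP\le200\,\delta\nu^2$, and so $\nu\ge W/20$. The last assertion follows from Theorem 2.2. ∎

## 5. The Gauss-Newton method.

We turn to the iteration $x_{\nu+1}=x_\nu-N(x_\nu)^{-1}\varphi(x_\nu)$. Let $\mathcal B(k)$ be the class of problems satisfying the hypotheses of [16, Theorem 4.3], in the form in which they are derived and programmed there. In our notation they read
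$$\|H(x_0)\|\le\gamma,\qquad\|H(x)-H(x_0)\|\le\gamma,\qquad\|N'(x)\|\le K_2\qquad(x\in S(x_0,\rho)), \tag{5.1}$$
$$k=4\lambda(K_2\rho+\gamma)<1,\qquad2\lambda\eta/(1-k)\le\rho. \tag{5.2}$$
The number called $\lambda$ in that theorem is twice ours. Its conclusion is $\|x_\nu-x^*\|\le k^\nu\cdot2\lambda\eta/(1-k)$.

Part (a) below is a routine sharpening of this estimate. Part (b) shows that no further sharpening is possible, even with a different first order method.

**Theorem 5.1.** Let $0<k<1$.

(a) In any norm, the Gauss-Newton iterates for a problem in $\mathcal B(k)$ satisfy
$$\|x_\nu-x^*\|\le\Big(\frac k2\Big)^\nu\frac{\lambda\eta}{1-k/2}. \tag{5.3}$$

(b) Let $p=\infty$, $0<\varepsilon<1$, and let $\nu,q\ge1$ be given. If $n$ is large enough, then for every first order method with $\nu$ steps and width $q$ there is a $C^\infty$ problem in $\mathcal B(k)$, with $m=n+1$, on which the error is at least $1-\varepsilon$ times the right side of (5.3), with probability at least $1-\varepsilon$.

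**Proof:** (a) Put $\theta=\lambda K_2\rho$ and $v_\nu=x_{\nu+1}-x_\nu$. On $S(x_0,\rho)$ we have $\|N^{-1}\|\le\lambda/(1-\theta)$ and $\|H\|\le2\gamma$. Also $\|v_0\|\le\lambda\eta\le\rho/2$. While the iterates stay in the ball,
$$\varphi(x_{\nu+1})=\int_0^1\big[N(x_\nu+tv_\nu)-N(x_\nu)+H(x_\nu+tv_\nu)\big]v_\nu\,dt.$$
If $\|v_\nu\|\le\rho/2$, it follows that
$$\|v_{\nu+1}\|\le\frac{\theta/4+2\lambda\gamma}{1-\theta}\,\|v_\nu\|\le\frac k2\,\|v_\nu\|,$$
because $(1-\theta)k/2\ge\frac32\theta+2\lambda\gamma$. Since $\lambda\eta/(1-k/2)\le\rho$, induction keeps the iterates in the ball. Summation gives (5.3).

(b) We use the example of Theorem 4.1 with a number $k_1<k/2$ in place of $k$. By taking $k_1$ close to $k/2$, we can arrange that the required lower bound holds with probability at least $1-\varepsilon/2$ over the signs and the random choices, for any admissible $Z$. We may take $a$ and $\tau$ so small that
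$$2k_1+4a+20\tau\le k. \tag{5.4}$$
This example has $H(0)=0$. To bring it into $\mathcal B(k)$ we move $H(0)$ to the middle of the range of $H$, by a change that a first order method is unlikely to detect.

Let $B$ be the symmetric matrix with entries $a_js_is_{i'}/n_j$ for $i,i'\in V_j$, entries $bs_is_{i'}/\sqrt{n_jn_l}$ for $i\in V_j$, $i'\in V_l$, $|j-l|=1$, and zeros elsewhere. Its absolute row sums give $\|B\|\le(1+\tau)\kappa\le k_1$.

In (3.7), the matrix $\Delta$ and the terms containing $g_{uu}$ or $g_{vv}$ together have norm at most $\tau+\frac32\alpha$. Each entry of what remains is the corresponding entry of $B$ times a number in $[-2\alpha,\,1+2\alpha+2\tau]$. The maximum norm of a matrix is monotone in the moduli of its entries, so
$$\|\Psi''(x)-\tfrac12B\|\le\tfrac12k_1+a+3\tau\qquad(x\in E^n). \tag{5.5}$$

For small $\alpha_1,\varsigma>0$ put
$$\psi(x)=\tfrac14\,x^TBx\;\Theta_{\alpha_1}\big(\ln(\varsigma/|x|)\big),\qquad\psi(0)=0 .$$
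This function is $C^\infty$, has $\psi''(0)=\frac12B$, and vanishes for $|x|\ge\varsigma e^{\Lambda(\alpha_1)}$. The first two derivatives of the last factor are $O(\alpha_1/|x|)$ and $O(\alpha_1/|x|^2)$. Hence $\psi''=\frac12\Theta_{\alpha_1}B+O(\alpha_1)$, with a constant depending only on $n$. Fix $\alpha_1$ so that this error has norm at most $\tau$.

For all small $\varsigma$, the support of $\psi$ lies in a neighbourhood of $0$ on which $\Psi=0$ for every choice of signs. Then $\tilde\Psi=\Psi+\psi$ also satisfies (5.5), and $\tilde\Psi''(0)=\frac12B$.

Replace $\Psi$ by $\tilde\Psi$ in (3.5). This changes neither $x^*$, nor $\eta$, nor $\lambda=1$, and now
$$N=I+F,\qquad H=-\tilde\Psi''-F,\qquad F=\frac{\nabla\tilde\Psi\,\nabla\tilde\Psi^T}{Z^2-2\tilde\Psi},\qquad F(0)=0 .$$
Put $\rho=2\eta/(1-k)$. The function $\tilde\Psi$ and its first two derivatives are bounded uniformly in $x$, in the signs and in small $\varsigma$. We can therefore fix $Z$, independently of $\varsigma$, so that $\|F\|\le\tau$ and $\|F'\|\le\tau/\rho$. By (5.4) and (5.5), conditions (5.1) and (5.2) hold with $K_2=\tau/\rho$ and $\gamma=k/4-\tau$.

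The modified problem and the original one, with the same $Z$, have the same $f$ and $f'$ except on the punctured ball $0<|x|<\varsigma e^{\Lambda(\alpha_1)}$. Run the method on the original problem, giving it the constants just chosen. It selects finitely many points. So the probability that one of them lies in this punctured ball tends to zero with $\varsigma$.

Choose $\varsigma$ so that this probability is at most $\varepsilon/2$. Outside that event the two runs coincide. Averaging over the signs completes the proof. ∎

Since $k/2<\frac12$, part (a) also justifies the iteration count in the program of [16], which is computed with the rate $\frac12$ in place of $k$.

## 6. Concluding remarks.

The examples have nonzero residual. Like the hypotheses of [16], they involve no uniform bound on third derivatives, so they do not conflict with the local quadratic convergence of Newton's method. Those used in Theorems 4.1 and 5.1 have dimension at least exponential in $\nu$. Theorem 4.2 describes what remains of the obstruction in smaller dimensions. We have not tried to reduce the exponents in (4.1).

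The lower bound of Theorem 4.2 holds for width one, but the matching method uses simultaneous evaluations. Lemma 2.1, applied with restarts to $\lambda\Phi$ in the norm $|\cdot|_*$, gives by (2.2) a method of width one with $O(P/\sqrt\delta)$ steps. Together with (1.2), this attains the order $W$ when $\ln D=O(L)$ and when $L/\delta=O(P)$. Between these two ranges our bounds for width one differ by a factor $O(\sqrt{P/L})$, and we do not know the exact order.
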